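\documentclass[aps,pre,amsmath,amsfonts,amssymb,nofootinbib,notitlepage,a4paper]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\def\a{\alpha}
\def\w{\omega}
\def\s{\sigma}
\def\us{{\underline{\sigma}}}
\def\da{{\partial a}}
\def\ad{\alpha_{\rm d}}
\def\ar{\alpha_{\rm r}}
\def\Gr{\Gamma_{\rm r}}
\def\qr{q_{\rm r}}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\cR{{\cal R}}
\def\cE{{\cal E}}
\def\cL{{\cal L}}
\def\dd{{\rm d}}
\def\ve{\varepsilon}

\begin{document}

\title{Simulated Annealing beyond the clustering transition of random hypergraph bicoloring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simulated Annealing is observed to solve random Constraint Satisfaction Problems above their clustering (or dynamic) threshold, where it is not expected to equilibrate. We prove a version of this fact for the bicoloring of random $k$-uniform hypergraphs. The result holds for every $k\ge3$, for the uniform measure over solutions and for any positive symmetric bias that factorizes over the hyperedges. The single-spin Metropolis dynamics is cooled from infinite to zero temperature in $\tau$ sweeps, the bias being switched on progressively. Its final energy density vanishes when the size, and then $\tau$, go to infinity, up to a density of constraints strictly larger than the dynamic threshold defined by tree reconstruction. In the same range a polynomial time correction of a low temperature configuration yields an exact solution. The margin is not explicit. For $k=3,4$ without bias the result carries Simulated Annealing beyond the condensation transition. The proof also shows, for all these models, that the dynamic threshold is strictly smaller than the rigidity one.
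\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A Constraint Satisfaction Problem (CSP) asks for values of $N$ discrete variables that comply with $M$ constraints. When the constraints are random, with $\a=M/N$ fixed as $N$ grows, one would like to know up to which density an algorithm succeeds, and whether this density can be read from the structure of the set of solutions. We study this question for hypergraph bicoloring, where each constraint forbids $k$ binary variables to be all equal, and for Simulated Annealing (SA)~\cite{KGV}.

The first candidate is the clustering, or dynamic, threshold $\ad$. The cavity method predicts that the typical solutions split there into exponentially many clusters, and identifies $\ad$ with the threshold of a reconstruction problem on a tree~\cite{MM,KMRSZ}. The correlations that appear at this point make the equilibrium relaxation time diverge~\cite{MS}. One thus expects SA to stay in equilibrium down to zero temperature if $\a<\ad$, and not otherwise. On these grounds Budzynski, Ricci-Tersenghi and Semerjian~\cite{BRS} weighted the solutions non-uniformly in order to increase $\ad$, and checked numerically that this bias helps SA (see also~\cite{BS2}).

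Their simulations show in addition that SA does not stop at $\ad$. Without bias, for $k=4,5,6$, they estimate its threshold at $4.7$, $9.6$ and $18.5$, while $\ad=4.083$, $9.465$ and $18.088$. A heuristic explanation was given in~\cite{KK,ZK07,ZK10}. Variables become frozen inside typical clusters only at a further rigidity threshold $\ar$, and before that the glassy state in which SA is trapped can have its bottom at zero energy. This concerns a dynamics out of equilibrium, whose law is unknown, and which could itself freeze variables as it removes the violated constraints.

Rigorous results have recently reached the dynamic threshold. For random $k$-SAT at large $k$ its leading order was attained by the algorithm of~\cite{Fix}, and low degree algorithms fail a constant factor above it~\cite{BH}. Wang, Yin, Yu and Zhang~\cite{WYYZ2}, and Galanis, \v Stefankovi\v c and Zhang~\cite{GSZ1}, have now shown that Monte Carlo algorithms which insert the clauses progressively sample the solutions in polynomial time, for large $k$, at all densities below the reconstruction threshold. Related results for other models are in~\cite{GZ,GSZ2}. These proofs establish equilibrium, and stop at that threshold. A greedy algorithm goes slightly further for 3-NAESAT~\cite{ACIM}, but we know of no earlier proof that SA crosses the dynamic transition of such a problem.

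In this paper we give one for bicoloring, for every $k\ge3$ and every positive symmetric bias of the factorized form considered in~\cite{BRS}. The annealing starts at infinite temperature, and switches on the bias together with the constraints. Success has the meaning it has in~\cite{BRS}: the running time is $\tau N$, and the final energy density vanishes when $N\to\infty$ and then $\tau\to\infty$. We show that this happens up to a density strictly larger than $\ad$, by a margin that we do not compute. In the same range a deterministic correction step produces exact solutions.

The proof follows the relative entropy between the law of SA and the planted model, as in Yau's method~\cite{Yau}. A slowly driven dynamics is locally a Gibbs measure~\cite{Holley,LMRRW}, possibly a metastable one, and the relative entropy grows at a rate set by its excess energy. Before the dynamic transition we show that this rate is too small for the relative entropy per variable to leave zero. After it we show that states close to an unfrozen planted model have an energy that is integrable in the inverse temperature. If the transition is met at a low enough temperature, all the remaining cooling thus costs less entropy than is needed to freeze the system. This requires $\ad<\ar$, which we prove in the same generality. That inequality was predicted in~\cite{BS1,BRS}; analogous ones are proved for colorings with many colors in~\cite{SZ} and for $k$-SAT at large $k$ in~\cite{WYYZ1}.

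The model and the results are stated in Sec.~\ref{sec_def}, and the two thresholds are compared in Sec.~\ref{sec_tree}. Section~\ref{sec_tools} develops the tools used to describe a slow annealing. They are applied before the dynamic transition in Sec.~\ref{sec_before}, whose details can be skipped in a first reading, and beyond it in Sec.~\ref{sec_beyond}. Section~\ref{sec_conclu} lists what remains open.

\section{Definition of the model and statement of the results}
\label{sec_def}

\subsection{Definition of the model}

Fix $k\ge3$. The hypergraph $G$ has $N$ vertices and $M=\lfloor\a N\rfloor$ hyperedges $a$, whose vertex sets $\da$ are independent uniform $k$-subsets. For $\us\in\{-1,1\}^N$ the energy $U(\us)$ is the number of violated (monochromatic) hyperedges.

A \emph{bias} is a function $\w$ on $\{-1,1\}^k$, equal to $\w_p$ when $p$ of its arguments are $-1$, such that
\beq
\w_0=\w_k=0\ ,\qquad \w_p=\w_{k-p}>0\quad(1\le p\le k-1)\ ,\qquad 2^{-k}\sum_p\binom kp\w_p=1\ .
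\eeq
The last condition is only a normalization. For $s\in[0,1]$ we set
\beq
\w^s=1-s+s\,\w\ ,\qquad \mu_s(\us)\propto\prod_a\w^s(\us_\da)\ ,\qquad \beta=-\ln(1-s)\ .
\eeq
In the uniform case $\w_1=\dots=\w_{k-1}$ the $\mu_s$ are the usual Gibbs measures of $U$, from infinite temperature ($s=0$) to zero temperature ($s=1$). In general the bias is switched on along with the constraints. We extend $\w^s$ to $[-1,1]^k$ by multilinearity. It is an even polynomial,
\beq
\w^s(m_1,\dots,m_k)=1+\theta_s\sum_{j<l}m_jm_l+\dots\ ,\qquad \theta_s=s\,\theta_1\ ,\quad |\theta_1|\le1\ .
\label{eq_poly}
\eeq

\subsection{The dynamic and rigidity thresholds}

Locally $G$ converges to the hypertree $T$, with root $o$, in which each vertex has a Poisson$(\a k)$ number of child hyperedges. Its branching number is $\kappa=\a k(k-1)$. Distances count hyperedges, $d_i$ is the degree of $i$, and $V_j(i)$ is the number of vertices within distance $j$ of $i$, with $V_j=V_j(o)$. The degrees of these vertices sum to at most $2V_{j+1}(i)$. For every $\Lambda>\max(1,\kappa)$ there is $c>0$ such that
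\beq
\E\exp(c\,\Lambda^{-j}V_j)\le2\qquad\text{for all }j\ .
\label{eq_balls}
\eeq
Indeed $\phi_j=\ln\E e^{tV_j}$ obeys $\phi_{j+1}=t+\a k(e^{(k-1)\phi_j}-1)\le t+\Lambda\phi_j$ as long as $\phi_j$ is small.

The broadcast law $P_s$ of $(T,\us)$ has $\s_o$ uniform, and draws the $k-1$ lower spins of each hyperedge with probability $2^{1-k}\w^s$ given the upper one. Let $m^{(R)}$ be the conditional mean of $\s_o$ given $T$ and the spins at distance $R$. It obeys the Belief Propagation (BP) recursion
\beq
m=\tanh\sum_a g(m_{a,1},\dots,m_{a,k-1})\ ,\qquad
g(m_1,\dots,m_{k-1})=\frac12\ln\frac{\w^s(1,m_1,\dots,m_{k-1})}{\w^s(-1,m_1,\dots,m_{k-1})}\ ,
\label{eq_BP}
\eeq
where $a$ runs over the child hyperedges. The \emph{dynamic threshold} $\ad=\ad(k,\w)$ is the supremum of the $\a$ for which $\E(m^{(R)})^2\to0$ at $s=1$. It is positive, and the Kesten-Stigum bound~\cite{KS,Gu} reads $\ad k(k-1)\theta_1^2\le1$.

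There is no reentrance along the path $\w^s$: for $p\ge1$,
\beq
\E_{\a,s}|m^{(R)}|^p\le\E_{\a',s'}|m^{(R)}|^p\qquad\text{if }s\le s'\text{ and }s\a\le s'\a'\ .
\label{eq_degrade}
\eeq
To see this, call a hyperedge active with probability $s/s'$, and let it broadcast with $\w^{s'}$ if it is active and uniformly otherwise. Revealing the active hyperedges gives the problem $(\a s/s',s')$, adding hyperedges gives $(\a',s')$, and Jensen's inequality concludes.

A vertex \emph{supports} a hyperedge if it is the only one of its color there. As $k\ge3$, a hyperedge has at most one supporter. All vertices are called $0$-frozen, and a vertex is $(j+1)$-\emph{frozen} if it supports a hyperedge whose other vertices are all $j$-frozen. Under $P_s$ the root is $j$-frozen with probability $q_j$, where
\beq
q_0=1\ ,\qquad q_{j+1}=1-\exp(-\Gamma q_j^{k-1})\ ,\qquad \Gamma=\a k\,2^{1-k}(1-s+s\w_1)\ .
\label{eq_frozen}
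\eeq
One has $q_j\to0$ if and only if $\Gamma<\Gr=\min_{0<q<1}[-q^{1-k}\ln(1-q)]$. We call $\qr$ a minimizer. The \emph{rigidity threshold} is $\ar=2^{k-1}\Gr/(k\w_1)$.

\subsection{Simulated Annealing and the main results}

A \emph{schedule} is an increasing bijection $\varsigma$ of $[0,1]$ with a continuous positive derivative on $[0,1)$. SA starts from a uniformly random configuration and runs for a time $\tau$. Each spin attempts to flip at rate 1. At time $t$ the move $\us\to\us'$ is accepted with probability $\min(1,\mu_s(\us')/\mu_s(\us))$, where $s=\varsigma(t/\tau)$. There are $\tau N$ attempts on average.

Influence only travels along paths whose vertices make attempts in chronological order. The expected number of such paths of length $n$ that end at a given vertex is at most $(C\tau)^n/n!$. For fixed $\tau$ the empirical law of the neighborhoods in $(G,\us)$ thus converges in probability, uniformly in $t$, to the law of the same dynamics on $T$. In particular $U/N$ at time $\tau$ converges in probability to a number $u_0(\a,\tau)$.

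\begin{theorem}
\label{th_main}
Let $k\ge3$ and let $\w$ be a bias. There is $\a_*>\ad(k,\w)$ such that the following holds for every $\a<\a_*$ and every schedule.
\begin{itemize}
\item[(i)] $\lim_{\tau\to\infty}u_0(\a,\tau)=0$.
\item[(ii)] There are $s_0<1$ and a deterministic polynomial time algorithm which, given $G$ and the configuration of SA at $s=s_0$, outputs a proper bicoloring with probability tending to 1 as $N\to\infty$, for every large enough fixed $\tau$.
\end{itemize}
\end{theorem}

\begin{theorem}
\label{th_tree}
For every $k\ge3$ and every bias, $\ad<\ar$.
\end{theorem}

For the uniform measure with $k=3$ and $k=4$, Gu proved that the dynamic and condensation thresholds coincide and equal $3/2$ and $49/12$ respectively (Theorems 1 and 2 of~\cite{Gu}). In these two cases Theorem~\ref{th_main} shows that SA reaches zero energy density inside the condensed phase.

From now on $\a\le\ar$. The letters $C,c$ denote positive constants that may change from line to line, and depend only on $k$ and $\w$ unless stated otherwise.

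\section{The dynamic transition precedes the rigidity one}
\label{sec_tree}

We prove Theorem~\ref{th_tree}, with $s=1$ throughout. To a conditional mean $m$ associate the error probability $p=(1-|m|)/2$ and the strength $y=-\frac12\ln(1-m^2)\in[0,\infty]$. They satisfy $e^{-2y}/4\le p\le e^{-2y}/2$. For a small $\lambda>0$ set
\beq
\psi(y)=1-e^{-\lambda y}\ ,\qquad \Psi_R=\E\,\psi(y^{(R)})\ .
\eeq
This is a smoothed probability of a hard field, and $\Psi_0=1$. We show that it obeys a strictly improved form of (\ref{eq_frozen}).

\subsection{A recursive inequality}

The hyperedges around the root provide conditionally independent symmetric observations, of strengths $\hat y_a$. Given these strengths the mean of $e^{-y}$, which is the Bhattacharyya coefficient, equals $\prod_ae^{-\hat y_a}$. Jensen's inequality and the Poisson law of the degree give $\Psi_{R+1}\ge1-\exp(-\a k\,\E\psi(\hat y))$.

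In one hyperedge let $y_1,\dots,y_{k-1}$ be the strengths of the children, which are independent copies of $y^{(R)}$. Let $X$ be a sum of independent Bernoulli variables of means $p_1,\dots,p_{k-1}$, and put
\beq
Z_+=\frac{\E_X\w_{X+1}}{\w_1}\ ,\quad Z_-=\frac{\E_X\w_X}{\w_1}\ ,\quad
\tilde y=\ln\cosh\Big(\frac12\ln\frac{Z_+}{Z_-}\Big)\ ,\quad f=(Z_++Z_-)\,\psi(\tilde y)\ .
\eeq
The $k-1$ conditional means have the same sign with probability $2^{1-k}\w_1(Z_++Z_-)$, a zero mean being given a random sign. In that case $\hat y=\tilde y$. Keeping only this event,
\beq
\Psi_{R+1}\ge1-\exp(-\Gamma\,\E f)\ .
\label{eq_Psi}
\eeq

\subsection{Comparison with the hard fields}

Order the strengths as $y_1\le y_2\le\dots$. If $y_1=\infty$ then $f=1$. Otherwise
\[
Z_+\ge(1-p_1)(1-kp_2)\ ,\qquad Z_-\le p_1+Cp_2\ ,\qquad Z_++Z_-\ge1-kp_2\ .
\]
As $\ln\cosh$ is 1-Lipschitz, $\tilde y\ge y_1-Cp_2/p_1$ when $kp_2\le1/2$. Hence, for $y_2$ larger than a constant $Y_0$,
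\[
f\ge\psi(y_1)-Ce^{-2y_2}\psi(y_1)-C\lambda e^{-\lambda y_1-2(y_2-y_1)}\ .
\]
Increasing $Y_0$, we obtain for a constant $C_1$
\beq
f-\psi(y_1)\psi(y_2)\ge e^{-\lambda y_2}\Big[\frac12\psi(y_1)-C_1\lambda e^{y_1-y_2}\Big]\qquad(y_2\ge Y_0)\ .
\label{eq_point}
\eeq
If the bracket is negative then $y_1\le C$, so that $\psi(y_1)\psi(y_2)\le C\lambda^2y_2e^{-y_2}\le C\lambda^2$. The last bound also holds if $y_2<Y_0$. Since $f\ge0$, in all cases
\beq
f\ge\prod_j\psi(y_j)-C\lambda^2\ .
\label{eq_loss}
\eeq

This loss of order $\lambda^2$ is offset by a gain of order $\lambda$. Suppose that $\qr\le\Psi_R\le(1+\qr)/2$. There is then $\eta>0$, depending only on $k$, such that $P(\lambda y\ge\eta)\ge\eta$ and $P(\lambda y\le1/\eta)\ge2\eta$. Put $Y=\max(Y_0,8C_1)$. One of two cases occurs.
\begin{itemize}
\item $P(Y<y\le1/(\eta\lambda))\ge\eta$. All the $y_j$ lie in this interval with probability at least $\eta^{k-1}$. The right hand side of (\ref{eq_point}) is then at least $c\lambda$.
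\item $P(y\le Y)\ge\eta$. With probability at least $\eta^{k-1}$ one has $y_1\le Y$ and $y_2\ge\eta/\lambda$. Then $p_1\ge c$, and as $\lambda\to0$ one has $Z_+=1-p_1+p_1\w_2/\w_1+o(1)$ and $Z_-=p_1+o(1)$. Since $\w_2>0$ this gives $Z_++Z_-\ge1$ and $\tilde y\ge y_1+c$, hence $f\ge\psi(y_1)+c\lambda$.
\end{itemize}
Together with (\ref{eq_loss}) this yields $\E f\ge\qr^{k-1}+c\lambda-C\lambda^2$. If $\Psi_R>(1+\qr)/2$ the same bound follows from (\ref{eq_loss}) alone.

Fix $\lambda$ small. There is $c>0$, independent of $\a$ and $R$, such that $\Psi_R\ge\qr$ implies $\E f\ge(1+c)\qr^{k-1}$. By (\ref{eq_Psi}), $\Psi_R\ge\qr$ for all $R$ as soon as $\Gamma\ge\Gr/(1+c)$. Thus $\ad\le\ar/(1+c)$. \qed

\section{On the description of a slow annealing}
\label{sec_tools}

\subsection{The entropy balance}

Let $\pi_s$ be the law of the configuration, given $G$, when the parameter equals $s<1$. Write $H$ for the Shannon entropy and $u=\E U/N$. We define the deficit of free-entropy
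\beq
\Delta(s)=\ln2-\frac1N\E\Big[H(\pi_s)+\sum_a\ln\w^s(\us_\da)\Big]\ ,\qquad \Delta(0)=0\ ,\qquad|\Delta-\beta u|\le C\ .
\label{eq_Delta}
\eeq
Let $\phi_i(\us)$ be $\pi_s(\us)$ times the rate of the flip $\us\to\us^i$ of the spin $i$. Detailed balance gives
\beq
\Delta'(s)=w(s)-\frac{\dd t}{\dd s}\,{\cal I}(s)\ ,\qquad
w(s)=\frac1N\E\sum_a\frac{1-\w(\us_\da)}{\w^s(\us_\da)}\le C+\frac u{1-s}\ ,
\label{eq_balance}
\eeq
with the entropy production
\[
{\cal I}=\frac1{2N}\E\sum_{i,\us}\big(\phi_i(\us)-\phi_i(\us^i)\big)\ln\frac{\phi_i(\us)}{\phi_i(\us^i)}\ge0\ .
\]

In the \emph{planted model}, with expectation $\E_s^*$, the configuration $\us$ is uniform and each $k$-set is present a Poisson number of times, of mean $\a N\w^s/\binom Nk$. Its density with respect to the case $s=0$ is $e^{-\a N(\bar\w-1)}\prod_a\w^s(\us_\da)$, where $\bar\w$ is the average of $\w^s$ over all $k$-sets. The relative entropy of the law of $(G,\us)$ with respect to the planted model is therefore
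\beq
N\Delta(s)+\a N\,\E[\bar\w-1]+O(\ln N)\ ,
\label{eq_KL}
\eeq
where the last term comes from fixing $M$.

\subsection{Limit states}

Fix a sequence $\tau_n\to\infty$. Choose $N_n\ge n$ so large that, at all times, the empirical law of the neighborhoods of radius $n$ is within $1/n$ of its limit in mean total variation. Index the above quantities by $n$, and set
\[
D(s)=\limsup_n\Delta_n(s)\ ,\qquad \bar w(s)=\limsup_nw_n(s)\ .
\]
A \emph{limit state} at $s<1$ is a law $\nu$ of $(T,\us)$ to which the empirical neighborhoods converge in probability along a subsequence. Limit states exist by compactness. We write $u(\nu)$ and $w(\nu)$ for the corresponding limits of $u$ and $w$.

Reversing the initial condition reverses the whole trajectory, so $\nu$ is invariant under $\us\to-\us$. The magnetization tends to zero, and with it $\bar\w-1$. By (\ref{eq_KL}) and the entropy inequality, $D(s)\ge0$, and every $F(G,\us)\ge0$ satisfies
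\beq
\E F\le N\,D(s)+\ln\E_s^*e^F+o(N)\ .
\label{eq_DV}
\eeq

We shall select objects in $T$ by \emph{invariant rules}. These are measurable rules that commute with isomorphisms, ignore the root, and may use auxiliary i.i.d.\ labels on the vertices. The \emph{density} of a sum over finite objects is its expected share per vertex. As a local limit, $\nu$ obeys the mass transport principle $\E\sum_vf(o,v)=\E\sum_vf(v,o)$ for invariant $f\ge0$~\cite{AL}.

\begin{lemma}
\label{lem_gibbs}
After extracting a subsequence of $\tau_n$, one has $D(s)\le\int_0^s\bar w$ for all $s<1$. Moreover, for almost every $s$, $\bar w(s)=w(\nu)$ for a limit state $\nu$ which, given $T$, is a Gibbs measure for $\w^s$.
\end{lemma}

\begin{proof}
On compact subsets of $[0,1)$ the functions $\Delta_n$ and $w_n$ are bounded, and $\dd t/\dd s$ tends uniformly to infinity. By (\ref{eq_balance}), ${\cal I}_n\to0$ in $L^1$ there, hence almost everywhere along a subsequence. The bound on $D$ is Fatou's lemma.

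The inequality $(x-y)\ln(x/y)\ge(x-y)^2/(x+y)$ and Cauchy-Schwarz give $N^{-1}\E\sum_{i,\us}|\phi_i(\us)-\phi_i(\us^i)|\le2\sqrt{\cal I}$. If ${\cal I}_n(s)\to0$, every limit state at $s$ thus satisfies detailed balance for each single flip. As $\w^s>0$ this is the Gibbs property.
\end{proof}

Consider now invariant functions $x_e(T,\us)$ of the directed edges $e=(i\to a)$, $i\in\da$, with the norm $\|x\|^2=\E_\nu\sum_{a\ni o}x_{o\to a}^2$. By mass transport and Cauchy-Schwarz, an invariant matrix whose absolute row and column sums are at most $b$ has norm at most $b$ (the Schur test). Much more holds for \emph{odd} functions, which change sign with $\us$. The next lemma is a form of the spectral bound for factors of i.i.d.\ processes~\cite{LN,BSV}.

\begin{lemma}
\label{lem_odd}
Let $Q$ be an invariant matrix of finite range, with bounded absolute row and column sums, whose entries are local functions of $T$ alone. Suppose that its norm on $\ell^2$ of the directed edges is at most $b$ for every $T$. Then $\|Qx\|\le b\|x\|$ for every limit state and every odd $x$.
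\end{lemma}

\begin{proof}
By density we can take $x$ bounded and local, and then replace $\nu$ by the dynamics on $T$ at finite $\tau$. Given $T$, $x_e$ is a function of independent marks on the vertices (initial spin, clock, acceptance variables). Its mean is zero because it is odd. Write its orthogonal Hoeffding decomposition $x_e=\sum_Ix_{e,I}$, over the finite non-empty sets $I$ of vertices. By mass transport
\[
\|x\|^2=\E\sum_{I\ni o}\frac1{|I|}\sum_ex_{e,I}^2\ .
\]
The matrix $Q$ acts on each vector $x_{\cdot,I}$ separately, which proves the claim.
\end{proof}

We also need the sparsity of small sets. Let $e(Z)$ be the number of hyperedges contained in $Z$.

\begin{lemma}
\label{lem_sparse}
There is $C_0$ such that for each $\gamma\in(0,1]$, with probability tending to 1, every set $Z$ of at most $e^{-C_0/\gamma}N$ vertices has $(k-1)e(Z)\le(1+\gamma)|Z|$.
\end{lemma}

\begin{proof}
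Let $l$ be the least integer larger than $(1+\gamma)n/(k-1)$. The expected number of offending sets of size $n$ is at most $\binom Nn\binom Ml(n/N)^{kl}\le(C(n/N)^\gamma)^n$. For large $C_0$ the sum over $n$ tends to zero.
\end{proof}

Take $\gamma=1/3$ and $\ve_0=e^{-3C_0}$. In a limit state, a locally defined set of vertices of density $x<\ve_0$ contains a density at most $2x/3$ of hyperedges.

\subsection{Rare local events}

The ball of radius $\rho\ge1$ around $v$ consists of $v$ and the hyperedges that meet a vertex at distance less than $\rho$ from $v$. Let $\cR$ be an event that depends only on this ball and its spins. We identify it with the set of vertices at which it occurs.

An \emph{animal} is a finite non-empty set $S\subset\cR$ of vertices at mutual distance at least $2\rho$. Its length ${\rm len}(S)$ is the number of hyperedges in the smallest subtree that contains $S$. Its \emph{hull} is the union of this subtree and of the balls around $S$. A \emph{packing} is a family of disjoint animals, selected by an invariant rule, whose hulls have no hyperedge in common.

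\begin{lemma}
\label{lem_animal}
There is a constant $K$, and for each $\Theta\ge1$ a constant $A$, with the following property. Suppose that $P_s(\cR)\le e^{-A\rho}$, and set
\[
W(S)=\Theta\sum_{v\in S}\big(\rho+\ln V_\rho(v)\big)-K\,{\rm len}(S)\ .
\]
In every limit state at $s$, for every packing and every $\Upsilon\ge0$, the density of $\sum_S(W(S)-\Upsilon)_+$ is at most $e^{K\rho}(D(s)+e^{-\Upsilon})$.
\end{lemma}

\begin{proof}
A \emph{pattern} ${\cal H}$ is the isomorphism class of a hull, with its spins and its centers. Call a vertex \emph{closed} if its distance to a center is less than $\rho$. For a pattern with $|{\cal H}|$ vertices, of which $n_{\rm c}$ are closed, put
\[
p({\cal H})=\frac{2^{-|{\cal H}|}e^{-\a kn_{\rm c}}}{|{\rm Aut}\,{\cal H}|}\prod_{a\in{\cal H}}k!\,\a\,\w^s(\us_\da)\ .
\]
For a single ball this is its probability under $P_s$. By (\ref{eq_balls}) we can choose $z=e^{-C\rho}$ with $\E e^{8zV_\rho}\le2$. We first show that
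\beq
\sum_{\cal H}p({\cal H})\,e^{W({\cal H})+z|{\cal H}|}\le1\ .
\label{eq_sum}
\eeq

Build a hull from one of its balls, by repeatedly adding the nearest remaining ball and the path that leads to it. Because that ball is the nearest, the path uses no hyperedge of any ball. The hull is thus a tree of \emph{units}. A unit is a path of $j\ge0$ hyperedges followed by a ball, entered through a vertex at distance $\rho$ from its center. It is glued to its parent unit at a vertex that is not closed. Apart from the symmetry factor, $2p$ is multiplicative under such gluing.

The paths of length $j$ have total weight $\kappa^j$, and a ball has at most $V_\rho$ entry points. Suppose that the possible units hanging at a vertex, with their descendants, have total weight at most $z$. By the exponential formula the sets of such units have weight at most $e^z$. Adding one generation, the total weight of a unit with its descendants is at most
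\[
\sum_{j\ge0}\big(\kappa e^{-K+2kz}\big)^j\cdot2e^{\Theta\rho}\,\E\big[\I_\cR V_\rho^{\Theta+1}e^{2zV_\rho}\big]\le P_s(\cR)^{1/2}e^{C(\Theta)\rho}\le z\ ,
\]
for $K$ large and then $A$ large. By induction the bound $z$ holds for any number of generations. It also applies to the first ball, which proves (\ref{eq_sum}).

We turn to the planted model. An \emph{occurrence} of a pattern is a copy of it such that no other hyperedge meets a closed vertex. Let $\zeta=cz$. Call a family of occurrences admissible if they share neither hyperedges nor closed vertices, and have at most $\zeta N$ closed vertices in total. Condition on $\us$, with $|\sum_i\s_i|\le\zeta N$. Then:
\begin{itemize}
\item each vertex of a pattern can be placed in at most $(1+\zeta)N/2$ ways;
\item each hyperedge has intensity $k!\a\w^sN^{1-k}(1+O(1/N))$;
\item the other hyperedges avoid $n_{\rm c}\le\zeta N$ given vertices with probability at most $e^{-\a k(1-C\zeta)n_{\rm c}}$.
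\end{itemize}
For $c$ small and $N$ large, the expected number of admissible ordered families of types ${\cal H}_1,\dots,{\cal H}_l$ is therefore at most $\prod_iNp({\cal H}_i)e^{z|{\cal H}_i|}$. Let $F$ be the maximum of $\sum_i(W({\cal H}_i)-\Upsilon)$ over admissible families, including the empty one, and let $F=0$ if $|\sum_i\s_i|>\zeta N$. Bounding the maximum by a sum and using (\ref{eq_sum}) gives $\E_s^*e^F\le\exp(Ne^{-\Upsilon})$.

Finally take a packing in $\nu$, and keep each animal with $W>\Upsilon$ with probability $\zeta/2$. The closed vertices then have density at most $\zeta/2$. By monotone convergence we can assume that the hulls have bounded size. Approximate the selection by a rule of finite radius, and delete the invalid or conflicting animals; this changes the densities arbitrarily little. Applied to $(G,\us)$ this rule yields an admissible family with probability tending to 1. By (\ref{eq_DV}) the density in the statement is at most $(2/\zeta)(D(s)+e^{-\Upsilon})$, and $2/\zeta\le e^{K\rho}$ for $K$ large.
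\end{proof}

\begin{lemma}
\label{lem_rare}
For each $B$ there is $A$ such that $P_s(\cR)\le e^{-A\rho}$ and $D(s)\le e^{-A\rho}$ imply $\nu(\cR)\le e^{-B\rho}$ in every limit state at $s$.
\end{lemma}

\begin{proof}
Take as animals the single vertices of $\cR$ whose label is the largest within distance $2\rho$. Their density is $\E[\I_\cR/V_{2\rho}]\ge\nu(\cR)^2/\E V_{2\rho}$. Apply Lemma~\ref{lem_animal} with $\Theta$ large and $\Upsilon=\Theta\rho-1$.
\end{proof}

\section{Simulated Annealing before the dynamic transition}
\label{sec_before}

Let $\Xi(x)=x\ln(e+1/x)$, an increasing function with $\int_0\dd x/\Xi(x)=\infty$. This section proves the following statement, and its constants may depend on $\a$ and $s_0$.

\begin{proposition}
\label{prop_before}
Let $s_0<1$ and $s_0\a<\ad$. There is $C$ such that every Gibbs limit state at $s\le s_0$ has $w(\nu)\le C\,\Xi(D(s))$.
\end{proposition}

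The Kesten-Stigum bound gives $\kappa\theta_{s_0}^2\le s_0<1$. We fix $\Lambda>\max(1,\kappa)$ with $\Lambda\theta_{s_0}^2<1$.

\subsection{The tail of the fields}

\begin{lemma}
\label{lem_tail}
For each $\ve>0$, $R^{-1}\ln\sup_{s\le s_0}P_s(|m^{(R)}|>\ve)\to-\infty$.
\end{lemma}

\begin{proof}
By (\ref{eq_degrade}) it suffices to bound moments at $s=s_0$, where $x_R=\E(m^{(R)})^2\to0$. The mean square of the conditional mean is subadditive over independent symmetric observations, since $(a^2+b^2-2a^2b^2)/(1-a^2b^2)\le a^2+b^2$. One hyperedge contributes $\E[{\cal N}^2/{\cal Z}]$, where ${\cal Z}\pm{\cal N}=\w^s(\pm1,m_1,\dots,m_{k-1})$ and the $m_j$ are independent copies of the symmetric variable $m^{(R)}$. Using (\ref{eq_poly}) and ${\cal Z}\ge1-s_0$,
\[
x_{R+1}\le\kappa\theta_{s_0}^2x_R+Cx_R^{3/2}\ .
\]
Hence $x_R$ decays exponentially.

For $R\ge1$ write $m^{(R)}=\tanh h$. Set $M_p(R)=\E|h|^p$ and $r_p=\liminf_R[-R^{-1}\ln M_p(R)]$. From $|h|\le Cd_o$ and $|h|\le|m|(1+|h|)$ we get $M_p\le C_p\sqrt{x_R}$, so that $\inf_{p\ge1}r_p>0$.

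The derivative of $g$ with respect to $h_j$ is half the difference of the means of $\s_j$ under two laws of bounded density ratio. It is thus at most some $\varrho<1$ in absolute value, and $|h|\le\varrho\sum_j|h_j|$, where the sum runs over the children of the root. The $|h_j|$ are i.i.d., and expanding the $p$-th power gives
\[
M_p(R+1)\le\kappa\varrho^pM_p(R)+C_p\max_{0<l<p}M_l(R)M_{p-l}(R)\ .
\]
Therefore $r_p\ge\min\{-\ln(\kappa\varrho^p),\min_l(r_l+r_{p-l})\}$. It follows that $\liminf_pr_p\ge\liminf_pr_p+\inf_pr_p$, so $r_p\to\infty$. Markov's inequality concludes.
\end{proof}

\subsection{The BP fixed point of a limit state}

Let $\nu$ be a Gibbs limit state at $s\le s_0$, and let $e=(i\to a)$. Given $T$, the law $\nu'\propto\nu/\w^s(\us_\da)$ is Gibbs for the tree deprived of $a$. Its density with respect to $\nu$ is bounded above and below. Let $m_e^{(R)}$ be the $\nu'$-mean of $\s_i$ given the spins at distance at least $R$ from $i$ in $T$. This is a local function, computed by (\ref{eq_BP}), and a backward martingale. Its limit $m_e$ is odd, is measurable with respect to the tail $\s$-field, and solves the BP equations. The martingale property gives
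\beq
|m_e|>\ve\quad\Longrightarrow\quad\nu\big(|m_e^{(R)}|>\ve/2\ \big|\ T,\text{tail}\big)\ge c\,\ve\qquad\text{for all }R\ .
\label{eq_witness}
\eeq

Given the tail, the mean of $(1-\w)/\w^s$ on a hyperedge $a$ is the ratio of the polynomials $1-\w$ and $\w^s$, evaluated at the $m_{i\to a}$. By (\ref{eq_poly}),
\beq
w(\nu)\le C\|m\|^2\ .
\label{eq_wm}
\eeq

Let ${\sf B}_{ef}=1$ if $e=(i\to a)$ and $f=(j\to b)$ with $b\ne a$, $i\in\partial b$, $j\ne i$, and let ${\sf B}_{ef}=0$ otherwise. With $m_e=\tanh h_e$ the BP equations read
\[
m=Jm\ ,\qquad J_{ef}={\sf B}_{ef}\,\frac{\tanh h_e}{h_e}\int_0^1\partial_jg\big(t\,(m_{l\to b})_{l\in\partial b\setminus i}\big)\,\dd t\ .
\]
The entries of $J$ are even in $\us$, and bounded by some $C_2\ge1$. They equal $(\theta_s+O(\ve)){\sf B}_{ef}$ when the messages involved are at most $\ve$ in absolute value.

\subsection{Contraction outside an exceptional set}

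Fix a large integer $r$. A vertex $v$ is \emph{tame} if $V_j(v')\le r^2\Lambda^j$ for all $j\le2r$ and all $v'$ within distance $r$ of $v$. This is an event of radius $3r$. By (\ref{eq_balls}) and mass transport it fails with probability at most $e^{-cr^2}$. A tame vertex has $V_{3r}\le r^4\Lambda^{3r}$.

Let $Q$ be ${\sf B}^r$ restricted to the rows $(v\to a)$ with $v$ tame. We bound its $\ell^2$ norm by Haagerup's argument~\cite{Haagerup}. Root $T$, and classify the non-zero entries by the depths $j,j'\le r$ of their two vertices below their last common ancestor $v'$. There are at most $2r+1$ classes, and $j+j'\le r+1$. Each class is block diagonal, with one block for each $v'$. A block has at most $2V_{j+1}(v')$ rows and $2V_{j'+1}(v')$ columns, and vanishes unless $v'$ is within distance $r$ of a tame vertex. The norm of $Q$ is thus at most $Cr^3\Lambda^{r/2}$.

Call $v$ \emph{good} if it is tame and $|m_f|\le\ve$ for all edges $f$ leaving the vertices within distance $r$ of $v$. Define the \emph{level}
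\[
\ell(v)=0\ \text{ if $v$ is good}\ ,\qquad \ell(v)=\big\lceil r^{-1}\ln(2C_2^rV_{3r}(v))\big\rceil\ge1\ \text{ otherwise}\ .
\]
Let ${\sf M}_j$ be $J^r$ restricted to the rows $(v\to a)$ with $\ell(v)=j$. These operators preserve odd functions, and we take their norms on that space. The Schur test gives $\|{\sf M}_j\|\le e^{jr}$ for $j\ge1$. It also shows that ${\sf M}_0$ differs from the restriction of $\theta_s^rQ$ to the good rows by an operator of norm at most $C(r)\ve$. By Lemma~\ref{lem_odd} there is $\eta\in(0,1/4]$, independent of $r$, such that $\|{\sf M}_0\|\le e^{-4\eta r}$ for $r$ large and $\ve=\ve(r)$ small.

Call a word $j_1\dots j_n$ \emph{light} if $\sum_ij_i\le\eta n$. For $r$ large,
\[
\sum_{n\ge1}\sum_{\rm light}\|{\sf M}_{j_1}\cdots{\sf M}_{j_n}\|\le\sum_{n\ge1}\Big(e^{3\eta r}\sum_{j\ge0}e^{-3jr}\|{\sf M}_j\|\Big)^n\le\frac12\ .
\]
Iterate the identity $m=\sum_j{\sf M}_jm$, and stop each word as soon as it is light or has length $L$. The words that never become light contribute only to edges leaving the set $\cE$, defined as follows: $v\in\cE$ if there is a geodesic $v=v_0,v_1,\dots,v_{Lr-1}$ with
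\beq
\sum_{i<n}\ell(v_{ir})>\eta n\qquad\text{for }n=1,\dots,L\ .
\label{eq_heavy}
\eeq
The restriction of $m$ to the other edges has norm at most $\|m\|/2$. Since $|m_e|\le1$,
\beq
\|m\|^2\le4\,\E[d_o\,\I(o\in\cE)]\ .
\label{eq_mE}
\eeq

\subsection{The density of the exceptional set}

Let $\rho=R+r$, with $R\ge2r$ to be chosen, and take $Lr\ge\rho$. We cover $\cE$ by well separated segments, in finitely many rounds. In each round, activate the vertices of $\cE$ whose fresh label is the largest within distance $2Lr+2\rho$. For each of them choose a geodesic as in (\ref{eq_heavy}), using the labels. Take its longest initial segment that stays at distance at least $2\rho$ from the segments already kept. Keep it if it has at least $\rho$ vertices.

A kept segment that is a whole geodesic starts a new \emph{family}. Any other kept segment ends at distance exactly $2\rho$ from an earlier one, and joins the family of one such segment. This construction depends only on $T$, the tail and the labels. It has the following properties.
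\begin{itemize}
\item Families are finite, and each has $n\ge Lr$ vertices. Its segments and the links between them use at most $3n$ hyperedges.
\item These hyperedges, and those of the balls of radius at most $\rho$ around the family, all meet a vertex at distance less than $\rho$ from it. No hyperedge has this property for two families.
\item Every activated vertex is within distance $3\rho$ of a kept vertex.
\end{itemize}
Let $\cL$ be the density of kept vertices, and call \emph{marked} the kept vertices of the form $v_{ir}$. By (\ref{eq_heavy}) the sum of the levels of the marked vertices has density at least $\eta\cL/r$. We bound this sum from above by Lemma~\ref{lem_animal}, with at most one animal per family and $\Upsilon=Lr$. For a family of $n$ vertices, $K\,{\rm len}(S)+\Upsilon\le(3K+1)n$.

First consider the marked vertices that are not tame, an event of radius $3r$. Split them into six classes according to $i$ modulo 6. Each class forms a packing. As $\ell(v)\le C_3r^{-1}(3r+\ln V_{3r}(v))$, their levels have density at most
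\[
\frac{6C_3(3K+1)}{\Theta r}\,\cL+C(r)\,(D(s)+e^{-Lr})\ .
\]
Choose $\Theta$ so that the first term is at most $\eta\cL/(4r)$. Then fix $r$ so large that $e^{-cr^2}\le e^{-3Ar}$ and that the bounds of the previous subsection hold. This also fixes $\ve$.

Next consider the marked vertices that are tame but not good. Their levels are at most a constant $\ell_0$. Let $\cR$ be the event, of radius $\rho$, that $|m_f^{(R)}|>\ve/2$ for some edge $f$ leaving a vertex within distance $r$. By (\ref{eq_witness}), each of these marked vertices is in $\cR$ with probability at least $c\ve$, given $T$, the tail and the labels. Split those in $\cR$ into $2\rho$ packings, according to their position in their segment modulo $2\rho$. Lemma~\ref{lem_animal}, with a parameter $\Theta'$, bounds the density of the levels of this second kind by
\[
\frac{2\ell_0(3K+1)}{\Theta'c\,\ve}\,\cL+C(r,\rho)\,(D(s)+e^{-Lr})\ .
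\]
Choose $\Theta'$ so that the first term is at most $\eta\cL/(4r)$. The hypothesis $P_s(\cR)\le e^{-A\rho}$ then holds for a large fixed $R$ and all $s\le s_0$. Indeed $P_s(\cR)\le C(r)P_s(|m^{(R)}|>\ve/2)^{1/2}$ by mass transport and Cauchy-Schwarz, and Lemma~\ref{lem_tail} applies.

Comparing the two upper bounds with $\eta\cL/r$ gives $\cL\le C(D(s)+e^{-Lr})$, where $C$ depends neither on $L$ nor on the number of rounds. The activated vertices contribute to the expectation in (\ref{eq_mE}) at most
\[
2\,\E[V_{3\rho+1}\,\I(o\text{ is kept})]\le C\,\Xi(\cL)\ ,
\]
by mass transport and (\ref{eq_balls}). The contribution of the other vertices of $\cE$ tends to zero as the number of rounds grows. Letting then $L\to\infty$ gives $\|m\|^2\le C\,\Xi(D(s))$. With (\ref{eq_wm}) this proves Proposition~\ref{prop_before}. \qed

\section{Simulated Annealing beyond the dynamic transition}
\label{sec_beyond}

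Use Theorem~\ref{th_tree} to fix $\a_1\in(\ad,\ar)$. The constants introduced in this section are uniform in $\a\le\a_1$.

\subsection{The persistence of unfrozen states}

Choose $B$ so large that, for every $j\ge1$ and $l=2j+3$,
\beq
e^{-Bj}\le\ve_0/3\ ,\qquad 6kl\,e^{-Bj}\le e^{-4C_0kl}\ .
\label{eq_B}
\eeq
Let $A$ be given by Lemma~\ref{lem_rare}. Let $\cR_j$ be the event, of radius $j$, that a vertex is $j$-frozen or belongs to a violated hyperedge. Then $P_s(\cR_j)\le q_j+\a k(1-s)$.

For $s$ close to 1 and $\a\le\a_1$, the parameter $\Gamma$ of (\ref{eq_frozen}) stays below a constant smaller than $\Gr$. Hence $q_j\to0$ uniformly, and $q_{j+1}\le\Gr q_j^2$ makes the decay doubly exponential. We can thus fix $j$, and then $s_*<1$, such that $P_s(\cR_j)\le\delta:=e^{-Aj}$ for $s\ge s_*$. By Lemma~\ref{lem_rare}, in every limit state,
\beq
s\ge s_*\ \text{ and }\ D(s)\le\delta\quad\Longrightarrow\quad\nu(\cR_j)\le e^{-Bj}\ .
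\label{eq_unfrozen}
\eeq

\subsection{The energy of unfrozen states}

The bound (\ref{eq_unfrozen}) allows a small density of frozen vertices, on which the violated hyperedges could concentrate. The sparsity of small sets limits this effect.

\begin{proposition}
\label{prop_beyond}
Increasing $s_*<1$ if necessary, every Gibbs limit state with $s\ge s_*$ and $D(s)\le\delta$ has
\[
u(\nu)\le\frac C{\beta\ln^2\beta}\ .
\]
\end{proposition}

\begin{proof}
We use a variant of the rearrangement sizes of~\cite{Semerjian}. Set $\xi_0=0$ and
\beq
\xi_{n+1}(i)=d_i+\sum_{a\text{ supported by }i}\hat\xi_n(a)\ ,\qquad\hat\xi_n(a)=\min_{v\in\da\setminus i}\xi_n(v)\ .
\label{eq_xi}
\eeq
These local functions increase to a limit $\xi$. If $\xi(i)<\infty$, follow the minimizers from $i$. This gives a finite connected set $X\ni i$, of total degree $\xi(i)$, whose flip violates no satisfied hyperedge. If $i$ is not $j$-frozen then $\xi(i)\le2V_j(i)$. By (\ref{eq_B}) and (\ref{eq_unfrozen}) there is thus a constant $y_0$ such that $\nu(\xi>y_0)<\ve_0$.

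We bound the mean of the convex function $\Phi(y)=y\ln^2(e+y)$. For $d+1$ non-negative numbers, convexity gives $\Phi(\sum_ly_l)\le\sum_ly_l\ln^2(e+(d+1)y_l)$. A term with $y_l\ge(d+1)^{10}$ is at most $\frac54\Phi(y_l)$, and any other term is at most $C(d+1)^{11}$. Hence
\[
\Phi(\xi_{n+1}(i))\le\frac54\sum_{a\text{ supported by }i}\Phi(\hat\xi_n(a))+C(d_i+1)^{12}\ .
\]
Each hyperedge appears for at most one $i$. If $\hat\xi_n(a)>y$, then all $k$ vertices of $a$ have $\xi_{n+1}>y$. For $y\ge y_0$, Lemma~\ref{lem_sparse} bounds the density of such hyperedges by $\frac23\nu(\xi_{n+1}>y)$. Integrating against $\Phi'(y)\,\dd y$,
\[
\E\Phi(\xi_{n+1})\le\frac54\Big(\a\Phi(y_0)+\frac23\E\Phi(\xi_{n+1})\Big)+C\ .
\]
The expectations are finite, so $\E\Phi(\xi_n)\le C$ for all $n$. By Lemma~\ref{lem_sparse} again, for $y\ge y_0$ the hyperedges whose vertices all have $\xi>y$ have density at most $C/\Phi(y)$.

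Any other violated hyperedge $a$ has a vertex $i$ with $\xi(i)\le y$. The set $X$ meets $\da$ only in $i$, so its flip repairs $a$. The flip affects at most $y$ hyperedges and creates no violation. It thus multiplies the Gibbs weight by at least $e^\beta C^{-y}$. Given $T$, there are at most $2^{ky}$ connected sets containing $i$ of total degree at most $y$. The Gibbs property and a union bound over $i$ and $X$ give
\[
u(\nu)\le\a k\,e^{-\beta}(2^kC)^y+\frac C{\Phi(y)}\ .
\]
Take $y=c\beta$ with $c$ small.
\end{proof}

\subsection{The final energy}

We prove part (i) of Theorem~\ref{th_main}. By (\ref{eq_balance}), Lemma~\ref{lem_gibbs} and Proposition~\ref{prop_beyond}, for almost every $s\ge s_*$,
\beq
D(s)\le\delta\quad\Longrightarrow\quad\bar w(s)\le C+\frac C{(1-s)\,\beta\ln^2\beta}\ .
\label{eq_rate}
\eeq
The right hand side is integrable up to $s=1$, because $\dd\beta=\dd s/(1-s)$. Fix $s_0\in[s_*,1)$ such that its integral over $[s_0,1)$ is less than $\delta$. This choice depends neither on $\a\le\a_1$ nor on the schedule. Set
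\beq
\a_*=\min(\a_1,\ad/s_0)>\ad\ .
\eeq

Let $\a<\a_*$, and put $\Sigma(s)=\int_0^s\max(\bar w,0)$, so that $D\le\Sigma$. Since $s_0\a<\ad$, Proposition~\ref{prop_before} gives $\Sigma'\le C(\a,s_0)\,\Xi(\Sigma)$ almost everywhere on $[0,s_0]$. As $\Sigma(0)=0$ and $\int_0\dd x/\Xi=\infty$, Osgood's criterion gives $\Sigma(s_0)=0$. By (\ref{eq_rate}) the continuous function $\Sigma$ cannot reach $\delta$ on $[s_0,1)$. Therefore
\beq
D(s)\le\delta\qquad\text{for all }s<1\ .
\label{eq_Dfinal}
\eeq

It remains to treat the end of the schedule. At finite $N$ and $\tau$, and for $\beta\ge1$, Eqs.~(\ref{eq_Delta}) and (\ref{eq_balance}) give
\[
\frac\dd{\dd\beta}\frac\Delta\beta\le\frac{u+Ce^{-\beta}}\beta-\frac\Delta{\beta^2}\le\frac C{\beta^2}\ .
\]
When $\beta\to\infty$, $\Delta/\beta$ tends to the final value of $u$. This value is thus at most $(\Delta(s)+C)/\beta$, for any $s<1$ with $\beta\ge1$. By (\ref{eq_Dfinal}), $\limsup_nu_0(\a,\tau_n)\le(\delta+C)/\beta$, and we can let $s\to1$. Every sequence $\tau_n\to\infty$ has a subsequence to which this argument applies, which proves (i). \qed

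\subsection{Exact solutions}

We prove part (ii). Let $\us$ be the configuration at $s=s_0$, and let $Z_0$ be the set of vertices that are $j$-frozen or belong to a violated hyperedge. By (\ref{eq_unfrozen}) and (\ref{eq_Dfinal}), for all large fixed $\tau$ one has $|Z_0|\le2e^{-Bj}N$ with probability tending to 1. If $Z_0$ is empty then $\us$ is a solution. Otherwise we proceed in three steps, each of polynomial cost. We set $l=2j+3$, and use Lemma~\ref{lem_sparse} with $\gamma=1/(4kl)$.

\emph{Closure.} Start from $Z=Z_0$. As long as adding the vertices of at most $l$ hyperedges to $Z$ increases the excess $(k-1)e(Z)-|Z|$, add them. After $2|Z_0|$ steps we would have $|Z|\le3kl|Z_0|$ and an excess at least $|Z_0|$. By (\ref{eq_B}) this contradicts Lemma~\ref{lem_sparse}, so the process stops earlier.

Now explore in breadth-first order the hyperedges not contained in $Z$ that meet a vertex within distance $j$ of $Z$. None of them contains two vertices already reached. Otherwise this hyperedge and two paths back to $Z$, of length at most $j+1$ each, would increase the excess. These hyperedges thus form disjoint trees, each hanging from one vertex of $Z$.

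\emph{Recoloring of $Z$.} By Lemma~\ref{lem_sparse}, every non-empty collection of hyperedges inside $Z$ has average degree at most $k(1+\gamma)/(k-1)<2$. It therefore has a vertex of degree one. Remove the hyperedge of such a vertex, and repeat. Then put the hyperedges back in reverse order, setting that vertex each time so that its hyperedge is satisfied. This colors $Z$ properly.

\emph{Repair of the trees.} A hyperedge that is now violated hangs from a recolored vertex of $Z$, which supported it in $\us$. Flip another of its vertices, $v$. Since $v\notin Z_0$ is not $j$-frozen, each hyperedge it supported contains another vertex that is not $(j-1)$-frozen. Flip that vertex, and continue in the same way. This process moves away from $Z$ and stops within distance $j$ of it. It stays in the hanging trees, so different repairs do not interact. The result is a proper bicoloring. \qed

\section{Discussion}
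\label{sec_conclu}

For hypergraph bicoloring the dynamic threshold of a factorized bias is always a strict lower bound on the density up to which linear time SA, along the path $\w^s$, reaches zero energy density. This gives a rigorous basis to the choice of the bias made in~\cite{BRS}, which maximizes $\ad$. It also confirms the observation that SA outlives the transition. The argument is the same whether the transition is continuous or discontinuous. It does use the positivity of the bias: for even $k$, setting $\w_p=0$ for all even $p$ and keeping the other weights equal gives XORSAT, for which $\ad=\ar$.

The margin we obtain is small. It comes from the entropy needed to create frozen variables, and it is bounded by $\ar-\ad$. For the uniform measure at large $k$ this difference is predicted to be of order $2^k/k$~\cite{BS1}, so the leading order of the algorithmic gap is unchanged. Locating the threshold of SA would require following the glassy states quantitatively, as attempted in~\cite{ZK10}. In particular we have no upper bound for the unbiased algorithm, and we do not prove that a bias improves its threshold.

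Two differences with the simulations of~\cite{BRS} remain. These start at a finite temperature with the bias fully on, whereas our annealing starts from constant weights. Moreover our exact solutions are produced by a correction step. Whether the Metropolis dynamics alone removes the last $o(N)$ violated hyperedges in polynomial time, beyond $\ad$, is left open.

\end{document}
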